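# Deep Homomorphism Networks Identify Noisy Graphs with Small Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep homomorphism network (DHN) stores one vector per node and aggregates these vectors along a set of patterns. Large patterns are expensive; therefore, it is important to know how large they must be for the model to identify its input up to isomorphism. In this study, we show that the answer is $(1-o(1))n$ for the worst $n$-node inputs, but polylogarithmic in $n$ once the input is noisy. The upper bound holds for every sparse graph with a constant amount of feature noise per node, regardless of its maximum degree. It holds for every graph if edges are also deleted at random. Stacking is essential: under the same noise, plain homomorphism numbers need patterns of size $n^{\Omega(1)}$. On connected graphs of bounded degree, patterns of a fixed size $k$ determine the noisy input up to $e^{-\Omega(k)}n$ edges in expectation.

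## 1 Introduction

### 1.1 Background

*Homomorphism numbers* are a standard tool for increasing the expressive power of graph neural networks (GNNs). Their justification is the theorem of Lovász [11] that these numbers determine a graph up to isomorphism. NT and Maehara [15] used them as features of a graph, and Barceló et al. [4] used them as initial features of nodes. Maehara and NT [12] turned them into a layer and stacked it to obtain the *deep homomorphism network (DHN)*. They proved that a DHN has the expressive power of all patterns obtained by gluing its base patterns at single nodes. Schönherr et al. [18] later related this model to fragments of first-order logic.

The motivation for stacking is that small base patterns generate large ones at little cost. However, Lovász's theorem uses patterns as large as the input, and gluing at single nodes never creates a new 2-connected pattern. It is therefore unclear whether stacking can replace large patterns when the goal is to lose no information about the input.

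Our goal is to answer this question. We find that the answer is negative in the worst case, so we turn to *smoothed analysis* [19]: the underlying graph is arbitrary, but it is observed with noise. Smoothed analysis of graph isomorphism was studied by Gaudio et al. [7] and Anastos et al. [2], extending the theorem of Babai, Erdős and Selkow on random graphs [3]. Their noise inserts edges between uniformly random pairs of nodes, and the analysis in [2] uses the expansion that this creates. We consider corrupted features and missing edges. No edge is inserted, so the noise provides no expansion.

### 1.2 Our Contribution

In this study, we prove that a DHN with patterns of polylogarithmic size identifies a noisy graph with high probability (Theorem 4.1). The competing graph is arbitrary and may be chosen after seeing the noise. Equivalently, Lovász's theorem holds for noisy graphs using only patterns whose 2-connected blocks have polylogarithmic size (Corollary 4.2). To our knowledge, no sublinear bound on the pattern size was known in this setting.

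For bounded degree, we obtain the optimal order $\log n$, together with an approximate guarantee whose pattern size does not depend on $n$ (Theorem 4.5). We also prove that both noise and stacking are necessary (Theorem 4.6). Table 1 summarises the results.

Table 1: Pattern size needed to identify $n$-node graphs with features.

| | Worst case | Noisy |
|---|---|---|
| Homomorphism numbers [15] | $(1-o(1))n$, by [16] | at least $n^{\Omega(1)}$ |
| DHN | $(1-o(1))n$ | between $\Omega(\log n)$ and $(\log n)^{O(1)}$ |

## 2 Preliminaries

### 2.1 Graphs

Input graphs are finite and simple. Auxiliary graphs may have loops; a loop at $u$ means $u\in N(u)$. We write $\deg(u)=|N(u)|$ and $\mathrm{diff}(u,v)=N(u)\triangle N(v)$. A graph is *$\kappa$-degenerate*, where $\kappa\ge1$, if every nonempty subgraph has a node of degree at most $\kappa$. Any $m$ nodes then span at most $\kappa m$ edges.

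A *graph with features* $(G,x)$ has a vector $x_u\in\mathbb R^d$ at each node, and isomorphisms must preserve these vectors. Logarithms are binary, and $n\ge2$.

### 2.2 Deep Homomorphism Networks

For a rooted pattern $P^\bullet$ with transformations $\mu=(\mu_p)_{p\in V(P)}$, the *generalised rooted homomorphism number* [12] is

$$\hom((P^\bullet,\mu),(G^u,x))=\sum_{\pi\in\mathrm{Hom}(P^\bullet,G^u)}\ \prod_{p\in V(P)}\mu_p(x_{\pi(p)}).$$

Its sum over $u$ is the unrooted number. A layer of a $\mathcal P^\bullet$-DHN computes the rooted numbers for $P^\bullet\in\mathcal P^\bullet$ and applies a function $\rho$ to obtain the new feature of $u$. The functions $\mu_p$ and $\rho$ are neural networks; we only use that they can interpolate on finite sets. Two $\mathcal P^\bullet$-DHNs can be run in parallel as one.

Let $\mathcal S_k^\bullet$ be the set of connected rooted graphs with at most $k$ nodes, where $k\ge2$. We call $(G,x)$ and $(H,y)$ *$k$-indistinguishable* if

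$$\sum_{u\in V(G)}h(G^u,x)=\sum_{v\in V(H)}h(H^v,y)\quad\text{for every $\mathcal S_k^\bullet$-DHN } h.$$

The $\mathcal S_k^\bullet$-DHN model *identifies* $(G,x)$ if every $(H,y)$ that is $k$-indistinguishable from it is isomorphic to it.

### 2.3 Equitable Partitions

A partition $\Pi$ of the nodes into *cells* is *equitable for a graph $F$* if, for each cell $C$, the number $|N(u)\cap C|$ depends only on the cell of $u$. It is *equitable for $(F,x)$* if $x$ is also constant on cells. The Weisfeiler–Lehman (WL) test computes the coarsest such partition.

A *$\Pi$-flip* of $F$ complements the adjacency on $B\times C$ and $C\times B$ for some pairs of cells $B,C$, possibly equal. The *reduction* $F^\Pi$ complements exactly the pairs of density greater than $1/2$. Up to conventions, this is the flipped graph of [10] and the disparity graph of [2].

**Lemma 2.1.** *Let $\Pi$ be equitable for $F$.*

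1. *A $\Pi$-flip preserves $\mathrm{diff}(u,v)$ for $u,v$ in a common cell. It also preserves the equitability of $\Pi$ and of its refinements.*
2. *In $F^\Pi$, each node is adjacent to at most half of each cell.*
3. *The ends of an edge of $F^\Pi$ between cells $B$ and $C$ are joined in $F$ by a walk of length at most three inside $B\cup C$.*

*Proof.* The first two claims are immediate. For the third, suppose the pair was complemented, and let $u\in B$, $w\in C$. Take $u'\in N_F(w)\cap B$. Both $u$ and $u'$ are adjacent in $F$ to more than half of $C$, so they have a common neighbour there. □

## 3 Graphs with Noisy Features

Let $0<\epsilon\le1/2$. Random features $x$ are *$\epsilon$-noisy* if all their coordinates, over all nodes, are independent, each takes finitely many values, and none takes any value with probability above $1-\epsilon$. Different coordinates may have different distributions. Throughout the paper we assume

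$$\epsilon d\ge C_0, \tag{1}$$

where $C_0$ is an absolute constant. We take $C_0=2^{20}$ and do not optimise constants.

**Example 3.1.** Take arbitrary binary features of dimension $d=\lceil C_0/\epsilon\rceil$ and flip each bit with probability $\epsilon$. The result is $\epsilon$-noisy. The number of possible feature vectors depends neither on $n$ nor on the degrees. In particular, the features cannot distinguish all the neighbours of a high-degree node.

## 4 Theoretical Analysis of the $\mathcal S_k^\bullet$-DHN Model

### 4.1 Expressive Power with Polylogarithmic Patterns

The following is our main theorem.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $G$ have $n$ nodes and $\epsilon$-noisy features $x$. Suppose that either*

1. *$G$ is any $\kappa$-degenerate graph and $k\ge(2\kappa\log n)^C$, or*
2. *$G$ is obtained from any graph by deleting each edge with probability $\epsilon$, independently of the other edges and of $x$, and $k\ge(\epsilon^{-1}\log n)^C$.*

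*Then, with probability at least $1-1/n$, the $\mathcal S_k^\bullet$-DHN model identifies $(G,x)$, and two nodes of $G$ receive equal values from all such DHNs only if an automorphism maps one to the other.*

Case 2 includes every random graph with independent edges of probabilities $p_{uv}\le1-\epsilon$: first sample with probabilities $p_{uv}/(1-\epsilon)$, and then delete edges.

**Corollary 4.2.** *In either case, with probability at least $1-1/n$, $(G,x)$ is determined up to isomorphism by the unrooted generalised homomorphism numbers from connected graphs whose blocks have at most $k$ nodes.*

*Proof.* These graphs are the iterated rooted products of $\mathcal S_k^\bullet$. By [12, Theorem 5.2], two nodes with the same rooted numbers from them have the same DHN values. The rooted numbers are closed under multiplication, by gluing at the root. Hence, on the finite set $V(G)\sqcup V(H)$, every DHN is a linear combination of them. Now sum over the nodes. □

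The key to the theorem is the following structure. We call $(G,x)$ *$M$-decomposable* if, for every partition $\Pi$ equitable for $(G,x)$, there are a $\Pi$-flip $G^*$ and a union $Z$ of cells such that

- every component of $G^*-Z$ has at most $M$ nodes, and
- every component of $G^*$ has at most $M$ nodes of $Z$.

The components of $G^*$ themselves may be large.

**Proposition 4.3.** *A $\kappa$-degenerate graph with at most $n$ nodes and $\epsilon$-noisy features is $(2\kappa\log n)^{O(1)}$-decomposable with probability at least $1-3n^{-3}$.*

**Proposition 4.4.** *If $(G,x)$ is $M$-decomposable and $k\ge4M^3$, then both conclusions of Theorem 4.1 hold for $(G,x)$.*

*Proof Sketch.* Two nodes in one cell have the same multiset of neighbouring features, which is an unlikely coincidence. From a large component of the reduction, we extract a list of coincidences whose description is too short for its probability. A union bound then handles the nodes of small degree. Next, a node whose reduced neighbourhood leads to many high-degree nodes would see many different colours, so it could not share its cell. This lets us repeat the first argument on the high-degree nodes, proving Proposition 4.3.

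For Proposition 4.4, the obstacle is that many copies of a small component may attach to the same nodes of $Z$. One layer stores the number of copies in the node features. A later layer then only needs to test which components are present, and few such tests suffice. □

### 4.2 Patterns Independent of the Graph Size

Let $\mathrm{err}_k(G,x)$ be the maximum, over all $(H,y)$ that are $k$-indistinguishable from $(G,x)$, of the number of edge changes needed to make them isomorphic.

**Theorem 4.5.** *For every $\Delta\ge1$ there are $C_\Delta,c_\Delta>0$ with the following property. Let $G$ have $n$ nodes, maximum degree at most $\Delta$, and $\epsilon$-noisy features $x$.*

1. *If $k\ge C_\Delta\log n$, the $\mathcal S_k^\bullet$-DHN model identifies $(G,x)$ with probability at least $1-n^{-3}$.*
2. *If $G$ is connected, then $\mathbb E[\mathrm{err}_k(G,x)]\le C_\Delta e^{-c_\Delta k}n$ for every $k\ge2$.*

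Thus, patterns of size $O(\log(1/\delta))$ give an expected error of at most $\delta n$ edges for all $n$. Each layer of this model runs in linear time [12, Section 4.2].

### 4.3 Necessity of Noise and Stacking

**Theorem 4.6.** *Fix $\delta>0$, $\epsilon$ and $d$. There is $c>0$ such that each of the following holds for infinitely many $n$.*

1. *There are two non-isomorphic 2-degenerate $n$-node graphs with features that are $k$-indistinguishable for all $k\le(1-\delta)n$.*
2. *There is an $n$-node forest with $\epsilon$-noisy features that, with probability $1-o(1)$, is not determined by the unrooted generalised homomorphism numbers from patterns with at most $n^c$ nodes.*
3. *There is an $n$-node graph of maximum degree two with $\epsilon$-noisy features that, with probability $1-o(1)$, is not identified by the $\mathcal S_k^\bullet$-DHN model for $k\le c\log n$.*

*Claims 2 and 3 hold with or without the edge deletion of Theorem 4.1.*

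Claim 1 extends to DHNs the theorem of Nýdl [16] that subgraphs on a $1-\delta$ fraction of the nodes do not determine a graph.

### 4.4 Relationship with Existing Models

**Example 4.7** (Higher-order GNNs). The $k$-dimensional WL test is at least as expressive as the $\mathcal S_k^\bullet$-DHN model [12, Corollary 5.11]. Hence, Theorem 4.1 also gives a polylogarithmic WL dimension. There is no converse implication. The graphs in Theorem 4.6(1) have bounded treewidth, and thus bounded WL dimension [8], yet they need patterns of size $(1-\delta)n$.

**Example 4.8** (Random node features). Message passing is universal when random features provide unique identifiers [1]; see also [17], and [14] for approximation across graph sizes. Identifiers need at least $\log n$ bits per node. With a constant number of bits, message passing no longer identifies its input, by Theorem 4.6(3). Theorem 4.1 shows that small patterns restore identification.

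## 5 Conclusion

In this study, we determined when stacking replaces large patterns. In the worst case, it saves only $o(n)$ nodes. On noisy graphs, it reduces the pattern size from polynomial to polylogarithmic, while the model stores vectors only on nodes.

**Limitation** Our results concern expressive power and do not address training. The constants and exponents are far too large to guide the choice of patterns in practice. For dense graphs, we need edge noise as well as feature noise.

**Future Work** We do not know whether patterns of size $O(\log n)$ suffice without a degree bound. We also give no useful bound on the number of layers. Theorem 4.6(2) excludes plain homomorphism numbers, but it does not exclude a bounded number of layers followed by a readout.

# A Proofs

Put $b=2^{17}$. We call node features *$b$-random* if they are independent across nodes, take finitely many values, and take each value with probability at most $2^{-b}$. By (1), splitting the coordinates of $\epsilon$-noisy features into four nearly equal groups gives four independent $b$-random families $x^1,\dots,x^4$.

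The plan of revealing noise in rounds and bounding the components of the reduction follows [2]. The use of well-separated nodes in a connected witness goes back to Beck [5].

## A.1 Probability of Coincidences

The first lemma uses the Fourier method of Halász [9].

**Lemma A.1.** *The $b$-random features of $s\ge1$ nodes form any prescribed multiset with probability at most $(1+s)^{-b/4}$.*

*Proof.* The case $s=1$ is clear. Otherwise, put $r=\lfloor s/2\rfloor$ and condition on all but $2r$ features. A distribution with atoms at most $2^{-b}$ is a mixture of uniform distributions on sets of size $2^b$. Thus we may assume that each feature is uniform on such a set.

Let $\phi_i$ be the characteristic function of the one-hot encoding of the $i$-th feature. By Fourier inversion on the torus and Hölder's inequality, the probability is at most $\max_i\int|\phi_i|^{2r}$. This integral is the probability that two independent samples of size $r$ from the $i$-th distribution give the same multiset. Identify the support with $\{0,1\}^b$. Equal multisets have equal sums in each of the $b$ independent bits, so the integral is at most

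$$\left(4^{-r}\binom{2r}{r}\right)^b\le(2r+1)^{-b/2}\le s^{-b/2}\le(1+s)^{-b/4}.\qquad\square$$

A pair $(u,v)$ is *balanced* if $N(u)$ and $N(v)$ carry the same multiset of features. A list of pairs $(u_i,v_i)$ with $|\mathrm{diff}(u_i,v_i)|=2s_i>0$ is *spread* if there are pairwise disjoint sets $P_i\subseteq\mathrm{diff}(u_i,v_i)$ with $|P_i|=s_i$. Its *score* is $\sigma=\sum_i\log(1+s_i)$. Being spread and the score depend only on the graph.

**Lemma A.2.** *Under $b$-random features, all pairs of a spread list are balanced with probability at most $2^{-b\sigma/64}$.*

*Proof.* Write $D_i=\mathrm{diff}(u_i,v_i)$ and order the pairs by increasing $s_i$. Select $i$ if at least $s_i/2$ nodes of $D_i$ lie in no previously selected set. Whether or not $i$ is selected, the selected sets of index at most $i$ cover at least half of $P_i$. Hence, for every $j$,

$$\sum_{i\le j}s_i\le4\sum_{i\le j,\ i\text{ selected}}s_i.$$

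As $\log(1+s)/s$ is decreasing, summation by parts shows that the selected pairs have score at least $\sigma/4$.

For a selected $i$, at least $s_i/4$ of its new nodes lie in the same one of $N(u_i)\setminus N(v_i)$ and $N(v_i)\setminus N(u_i)$. Condition on the features of all other nodes. This decides the balance of every earlier selected pair. By Lemma A.1, the $i$-th pair is balanced with conditional probability at most $(1+s_i/4)^{-b/4}\le(1+s_i)^{-b/16}$. Multiplying these bounds proves the claim. □

## A.2 Components of the Reduction

The reduction depends on the features, so we cannot take a union bound over its walks directly. The next lemma describes such walks using only the original graph.

**Lemma A.3** (Partners). *Let $\Pi$ be equitable for $F$ and let $u_0,\dots,u_\ell$ be a walk in $F^\Pi$. There are nodes $v_j$ in the cell of $u_j$ such that $u_{j+1},v_{j+1}\in\mathrm{diff}_F(u_j,v_j)$ for all $j<\ell$.*

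*Proof.* Put $v_\ell=u_\ell$ and work backwards. Let $B$ be the cell of $u_j$. Let $A$ and $A'$ be the sets of $F^\Pi$-neighbours in $B$ of $u_{j+1}$ and $v_{j+1}$, respectively. Then $u_j\in A$ and $|A|=|A'|\le|B|/2$.

If $u_j\notin A'$, choose $v_j\in A'\setminus A$. Otherwise $|A\cup A'|<|B|$, and we choose $v_j\in B\setminus(A\cup A')$. In both cases, each of $A,A'$ contains exactly one of $u_j,v_j$. Now apply Lemma 2.1(1). □

Given a node set $Z$, we say that $u$ is *linked* to $z\in Z$ if some walk of positive length from $u$ to $z$ has no interior node in $Z$.

**Lemma A.4.** *Fix a graph $F$ with $b$-random features $x$, node sets $Z$ and $S$, and a number $t\ge\max(1,\log|S|)$. Suppose every node is linked in $F$ to at most $\Lambda$ nodes of $Z$, where $\Lambda$ is a positive integer. With probability at least $1-2^{-3t}$, the following holds for every partition $\Pi$ equitable for $(F,x)$ in which $Z$ is a union of cells. If the cell of $u_0\in Z$ is contained in $S$, then the component of $u_0$ in $F^\Pi$ has at most $4t(1+\Lambda)^{13}$ nodes of $Z$.*

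*Proof.* For such $\Pi$ and $u_0$, put $\omega(u)=\log(1+\deg_{F^\Pi}(u))$ and $\lambda=\log(1+\Lambda)$. We extend $\omega$ additively to sets and walks.

A *route* is a sequence $u_0,\dots,u_\ell$ in which each step is one of the following:

- an edge of $F^\Pi$, at cost $\omega(u_j)$;
- a *jump* to a node of $Z$ linked to $u_j$ in $F^\Pi$, at cost $\lambda$.

Every step costs at least one. A *witness* consists of $\Pi$, a route, and a set $I$ of its nodes with pairwise disjoint $F^\Pi$-neighbourhoods, such that

$$\mathrm{cost}\le24\,\omega(I)\quad\text{and}\quad\omega(I)\ge t. \tag{2}$$

**Step 1: A witness gives a spread list of balanced pairs.** Expand the jumps to obtain a walk in $F^\Pi$. Sample a second walk through the same sequence of cells: start uniformly in the first cell, and move to a uniform neighbour in the next cell. By equitability, each node of this walk is uniform in its cell. Its nodes at the positions of the route form a second route with the same step costs.

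For each $u\in I$, mark one position at which it occurs, and let $g_u$ be the node of the second route there. Put $P_u=N_{F^\Pi}(u)\setminus N_{F^\Pi}(g_u)$. These sets are disjoint, and $P_u$ is exactly half of $\mathrm{diff}_F(u,g_u)$.

Lemma 2.1(2) gives $\mathbb E|P_u|\ge\deg_{F^\Pi}(u)/2$. Concavity gives $\log(1+s)\ge(s/m)\log(1+m)$ for $0\le s\le m$ and $m>0$. Hence $\mathbb E\log(1+|P_u|)\ge\omega(u)/2$. We can therefore fix the second walk so that the pairs $(u,g_u)$ with $P_u\ne\emptyset$ form a spread list in $F$ of score $\sigma\ge\omega(I)/2$. Each pair lies in one cell, so it is balanced in $F$.

**Step 2: The list has a short description.** Apply Lemma A.3 to both expanded walks. This gives four nodes at each position of the route. The first four lie in $S$ and take at most $8t$ bits.

After an edge step, each node lies in the $\mathrm{diff}_F$ set of its preceding pair. This set has at most $2\deg_{F^\Pi}(u_j)$ elements. After a jump, each node is linked in $F$ to a member of its preceding pair. Indeed, along the expanded walk, every member of a pair is $F$-adjacent to a member of the previous pair, and the interior pairs avoid $Z$. This leaves at most $2\Lambda$ choices.

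These sets of choices can be computed from $F$, $Z$ and the preceding nodes. Since $\lceil\log 2m\rceil\le2\log(1+m)$, the four new nodes take at most eight bits per unit of cost. Three more bits per position record whether it is marked and whether an edge, a jump or the end follows. By (2), the total length is at most

$$8t+3+11\cdot\mathrm{cost}\le275\,\omega(I)\le550\,\sigma.$$

Decoding uses neither $x$ nor $\Pi$. Thus the lists with $\lceil\sigma\rceil=j$ belong to a fixed family of fewer than $2^{550j+1}$ spread lists. Since $\sigma\ge t/2\ge1/2$, we have $\sigma\ge j/2$. By Lemma A.2, a witness exists with probability at most

$$\sum_{j\ge t/2}2^{550j+1-bj/128}\le2^{-3t}.$$

**Step 3: Without a witness, the component has few nodes of $Z$.** Let $K$ be the component of $u_0$ in $F^\Pi$. We grow a route and sets $I\subseteq T$ of its nodes. Initially the route is $(u_0)$, $T=\{u_0\}$ and $I=\emptyset$. The set $T$ will always be a union of paths that start in $Z$.

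For $z\in K\cap Z$, take a shortest path $p_0,\dots,p_m=z$ from $T$ in $F^\Pi$. If $m\ge3$, let $i$ be the first index with $i\ge3$ and $p_i\in Z$, and put $P=(p_i,\dots,p_m)$. Whenever some $z$ gives $\omega(P)\ge\lambda$, we extend the route as follows.

Start at $p_0$ if it lies in $Z$, and otherwise at the last node of $Z$ before $p_0$ on its path in $T$. At most three jumps lead from there to $p_i$. Traverse $P$ in both directions and jump back. Insert this closed excursion into the route. It costs at most $6\lambda+2\omega(P)\le8\omega(P)$.

Add $P$ to $T$. Divide its nodes by their index modulo three, and add the class of largest weight to $I$. The added nodes have distance at least three from each other and from the old $T$, so the neighbourhoods of $I$ remain disjoint. Moreover, $\omega(I)$ grows by at least $\omega(P)/3$. Thus we always have $\mathrm{cost}\le24\,\omega(I)$ and $|T|\le1+3\,\omega(I)$. As there is no witness, the process stops with $|T|\le4t$.

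Let $Y$ be the set of nodes of $Z$ reachable from the final $T$ by a walk in $F$ that visits $Z$ at most twelve times after its start. Then $|Y|\le|T|(1+\Lambda)^{12}$. At most four edges of $p_0,\dots,p_i$ touch $Z$, so Lemma 2.1(3) gives $p_i\in Y$. Similarly, $z\in Y$ if $m\le2$. Hence each $z\in K\cap Z$ is in $Y$, or is the end of a walk from $Y$ of weight less than $\lambda$.

Consider the random walk in $F^\Pi$ that chooses uniformly between stopping and moving to each neighbour. From a given start, it produces the walk $P$ with probability $2^{-\omega(P)}$. So at most $\Lambda$ walks from that start have weight less than $\lambda$. We conclude that $|K\cap Z|\le(1+\Lambda)|Y|$. □

## A.3 Proof of Proposition 4.3: Decomposition of Noisy Graphs

Put $D=\lceil100\kappa\log n\rceil$. Let $Z$ be the set of nodes of degree greater than $D$, called *hubs*. It is a union of cells of every equitable partition. Let $\Pi_i$ be the coarsest partition equitable for $G$ with the features $x^1,\dots,x^i$. We reveal the four families in turn.

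**Round 1: Nodes of small degree.** Let $L$ be the reduction of $G-Z$ by the restriction of $\Pi_1$, and call its components *pieces*. Apply Lemma A.4 to $(G-Z,x^1)$, with both node sets equal to $V(G)\setminus Z$, $\Lambda=D$ and $t=\log n$. Except with probability $n^{-3}$, each piece has at most $4(1+D)^{13}\log n\le D^{14}$ nodes. Fix such an $x^1$.

For a hub $w$, put $R(w)=\{w\}$. For any other $w$, let $R(w)$ be the set of hubs adjacent in $G$ to the piece of $w$. Then $|R(w)|\le D^{15}$. Write $R(W)=\bigcup_{w\in W}R(w)$.

**Round 2: Many hubs meet many cells.** We claim that a fixed set $X$ of at least $D^{19}$ hubs meets at least $D^{16}$ cells of $\Pi_2$, except with probability $2^{-D}$.

Let $B$ be the set of nodes outside $X$ with more than $2\kappa$ neighbours in $X$. Degeneracy gives $2\kappa|B|\le\kappa(|B|+|X|)$, so $|B|\le|X|$. Thus $X\cup B$ spans at most $2\kappa|X|$ edges, and some $z\in X$ has at most $4\kappa$ neighbours in $X\cup B$. Choose $\lceil D/2\rceil$ of its other neighbours. Record $z$, and remove from $X$ all nodes adjacent to these chosen neighbours. This removes at most $D^2$ nodes, including $z$.

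Repeat with the remaining set, and reverse the order of the recorded nodes. We obtain $m=D^{17}$ hubs, each with at least $D/2$ neighbours that are adjacent to no earlier one.

Let $\tau(z)$ be the multiset of $x^2$ on $N(z)$; it is constant on cells of $\Pi_2$. By Lemma A.1, conditionally on the earlier values, each $\tau(z)$ repeats one of them with probability at most $m(1+D/2)^{-b/4}\le1/16$. So at least $m/2$ repetitions occur with probability at most $2^m16^{-m/2}=2^{-m}$. This proves the claim.

**Round 3: Hubs in a common cell.** Fix hubs $h,h'$ with $|R(\mathrm{diff}(h,h'))|\ge D^{19}$. This set is determined by $x^1$. By Round 2, it meets at least $D^{16}$ cells of $\Pi_2$, except with probability $2^{-D}$.

The partition $\Pi_2$ is equitable for both $L$ and $G$. Hence, if $w,w'$ share a cell, then $R(w)$ and $R(w')$ meet the same cells, and there are at most $D^{15}$ of these. It follows that $\mathrm{diff}(h,h')$ meets at least $D$ cells of $\Pi_2$.

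Suppose $h,h'$ share a cell of $\Pi_3$. Inside each of these $D$ cells, the two sides of $\mathrm{diff}(h,h')$ must then carry the same multiset of $x^3$. Given $x^1,x^2$, these are independent events, each of probability at most $1/2$. A union bound shows that, except with probability $2n^22^{-D}\le n^{-3}$,

$$|R(\mathrm{diff}(h,h'))|<D^{19}\quad\text{for all hubs $h,h'$ in a common cell of $\Pi_3$.} \tag{3}$$

**Round 4: Hubs in a common component.** Let $F$ agree with $L$ outside $Z$, and with $G^{\Pi_3}$ on all node pairs that involve a hub. It is a $\Pi_3$-flip of $G$ and does not depend on $x^4$. Define $R'$ in the same way as $R$, using adjacency in $F$.

Suppose a hub $z$ is adjacent to a non-hub $w$ in $F$ but not in $G$. Then $w$ is adjacent in $G$ to more than half of the $\Pi_3$-cell of $z$. That cell therefore has fewer than $2D$ nodes and meets $R(w)$. Consequently,

$$|R'(W)|\le2D\,|R(W)|\quad\text{for every node set }W. \tag{4}$$

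In particular, each non-hub is linked in $F$ to at most $2D^{16}$ hubs.

A hub $h$ is linked exactly to $R'(N_F(h))$. Choose $h'$ uniformly in its $\Pi_3$-cell. By Lemma 2.1, each $w\in N_F(h)$ belongs to $\mathrm{diff}(h,h')$ with probability at least $1/2$. So, for some $h'$, the set $R'(\mathrm{diff}(h,h'))$ contains at least half of $R'(N_F(h))$. By (3) and (4), $h$ is linked to at most $4D^{20}\le D^{21}$ hubs.

Apply Lemma A.4 to $(F,x^4)$ with this $Z$, $S=V(G)$, $\Lambda=D^{21}$ and $t=\log n$. It fails with probability at most $n^{-3}$.

Now let $\Pi$ be any partition equitable for $(G,x)$. It refines $\Pi_3$, so it is equitable for $(F,x^4)$, and $G^*=F^\Pi$ is a $\Pi$-flip of $G$. Each component of $G^*$ has at most $4(1+D^{21})^{13}\log n\le D^{274}$ hubs. By Lemma 2.1(3), each component of $G^*-Z$ lies in a piece. Thus $(G,x)$ is $D^{274}$-decomposable. □

## A.4 Proof of Proposition 4.4: Identification

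Let $(G,x)$ and $(H,y)$ be $k$-indistinguishable. Give two nodes of $V(G)\sqcup V(H)$ the same *colour* if all $\mathcal S_k^\bullet$-DHNs agree on them. Colours determine features. Running finitely many DHNs in parallel, we obtain one that outputs the one-hot encoding of the colour. Hence, each colour occurs equally often in $G$ and $H$.

**Lemma A.5.** *Let $j\le k$, and let $\varphi(v_1,\dots,v_j)$ depend only on the colours, equalities and adjacencies of its arguments. Then $\sum_{v_2,\dots,v_j}\varphi(u,v_2,\dots,v_j)$, summed in the graph containing $u$, depends only on the colour of $u$.*

*Proof.* The function $\varphi$ is a linear combination of products of indicators of colours, equalities and edges. After merging equal variables, each product sums to zero or to a colour-restricted homomorphism number from a pattern with at most $k$ nodes. This number factorises over the components of the pattern.

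One further DHN layer computes the factor containing the root, so it depends only on the colour of $u$. Each other factor is a sum of such rooted numbers over all nodes. It is the same in both graphs because the colour classes have equal sizes. □

In particular, the colours form an equitable partition of $(G,x)$. Take $G^*$ and $Z$ from decomposability. Define $H^*$ by complementing the same pairs of colours. In both graphs, call the nodes with a colour from $Z$ *hubs*, and call the components of the remaining nodes *pieces*. For a piece $Q$, let $\bar Q$ be $Q$ together with its adjacent hubs.

An *embedding* of a node set is an injection into $G^*$ or $H^*$ that preserves colours, edges and non-edges. Lemma A.5 gives the following fact.

(E) If $|T|\le k$, $w\in T$, and $w'$ has the colour of $w$, then $T$ has an embedding with $w\mapsto w'$.

**Step 1: $H^*$ satisfies the same bounds.** A piece with more than $M$ nodes contains a connected set of $M+1$ non-hubs. By (E), this set would embed in $G^*$, which is impossible. A component with more than $M$ hubs then contains a connected set with $M+1$ hubs and at most $M^2$ other nodes: add hubs one at a time, each through at most one piece. This is impossible for the same reason.

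**Step 2: Pieces embed onto pieces.** An embedding of $\bar Q$ sends $Q$ into some piece $Q'$, and $\bar Q$ into $\bar Q'$. By (E), $\bar Q'$ also embeds in $\bar Q$. Therefore, the embedding is a bijection onto $\bar Q'$.

**Step 3: Multiplicities agree.** Consider pieces with at least one adjacent hub. Call $Q_1,Q_2$ *parallel* if an embedding of $\bar Q_1$ onto $\bar Q_2$ fixes each of its hubs. Let $e(Q)$ be the number of embeddings of $\bar Q$ that fix each of its hubs.

Suppose $\bar Q$ embeds onto $\bar Q'$, sending $w\in Q$ to $w'$. Count the pairs $(\alpha,\beta)$ of embeddings of $\bar Q$ that agree on hubs and satisfy $\alpha(w)=w'$. By Step 2, there are $a\cdot e(Q')$ such pairs, where $a$ is the number of automorphisms of $\bar Q$ fixing $w$. With $w$ in place of $w'$, there are $a\cdot e(Q)$.

This count uses at most $3M$ variables, so Lemma A.5 gives $e(Q)=e(Q')$. Dividing by the number of hub-fixing automorphisms, we see that the parallel classes of $Q$ and $Q'$ have equal sizes.

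**Step 4: Components agree.** Let $u,u'$ have the same colour, and let $K,K'$ be their components. We construct an isomorphism $K\to K'$ with $u\mapsto u'$, adapting Müller's counting argument [13]. If $K$ has no hub, (E) and Step 2 suffice.

Otherwise, choose a connected set $T\subseteq K$ with $|T|\le M^2+2M$ that contains all hubs of $K$, and contains the piece of $u$ if $u$ is not a hub. For an embedding $\alpha$ of $T$ and a piece $Q\subseteq K$, put $z_Q(\alpha)=1$ if some embedding of $\bar Q$ agrees with $\alpha$ on the hubs of $\bar Q$. Otherwise, put $z_Q(\alpha)=0$. By Step 3, the number of such embeddings is exactly $e(Q)z_Q(\alpha)$.

For $0\le r\le M^2$, we have $|T|+rM\le k$. Lemma A.5 therefore gives, for any pieces $Q_1,\dots,Q_r$ of $K$,

$$\sum_{\alpha(u)=u}\ \prod_{i=1}^r z_{Q_i}(\alpha)=\sum_{\alpha(u)=u'}\ \prod_{i=1}^r z_{Q_i}(\alpha). \tag{5}$$

For a binary vector $z$ indexed by these pieces, let $f(z)$ be the number of embeddings on the left with $z(\alpha)=z$, minus the number on the right. The vector $z(\alpha)$ depends only on the images of the hubs. Hence, $f$ has at most $2M^M$ nonzero entries.

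Suppose $f\ne0$. Among the vectors in its support, repeatedly choose a non-constant coordinate and keep those with its less frequent value. After at most $\log(2M^M)\le M^2$ choices, one vector remains. The product $p$ of the corresponding factors $z_Q$ or $1-z_Q$ has degree at most $M^2$ and satisfies $\sum_zf(z)p(z)\ne0$. This contradicts (5), so $f=0$.

The identity embedding has all $z_Q=1$. Therefore, so does some $\alpha$ with $\alpha(u)=u'$. This $\alpha$ sends each parallel class of $K$ to a parallel class of $K'$ of the same size, and distinct classes to distinct classes. Extend its restriction to the hubs one piece at a time, using $\alpha$ itself on the piece of $u$, if any. Distinct pieces are non-adjacent, so we obtain an embedding of $K$ into $K'$. By symmetry, $|K|=|K'|$.

**Step 5: The graphs agree.** All components containing a given colour are isomorphic, and each colour occurs equally often in $G^*$ and $H^*$. Thus there is a colour-preserving isomorphism $G^*\to H^*$. It can be chosen to send any given node to any node of the same colour. Undoing the flips makes it an isomorphism $(G,x)\to(H,y)$. Taking $H$ to be a copy of $G$ gives the claim about automorphisms. □

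## A.5 Proof of Theorem 4.1: Polylogarithmic Patterns

Case 1 follows from Propositions 4.3 and 4.4.

For Case 2, let $G_0$ be the graph before deletion. Let $U$ be the set of nodes whose multiset of neighbour degrees in $G$ is shared by another node. We show that $G[U]$ is sparse.

Put $m=\lceil24\epsilon^{-1}\log n\rceil$ and $\kappa=\lceil C_1m^2/\epsilon\rceil$, where $C_1$ is a large constant. Call a node *heavy* if its degree in $G_0$ exceeds $\kappa$. Suppose $u$ has more than $m$ heavy neighbours in $G_0$, and let $v\ne u$. Choose a set $W$ of $m$ such neighbours, excluding $v$.

Let $d_w$ be the degree of $w$ in $G-u$. Given the edges inside $W$, the values $d_w$ for $w\in W$ are independent shifted binomials. Their atoms are $O((\epsilon(\kappa-m))^{-1/2})$, which is at most $1/(16m)$ for large $C_1$. As in Round 2, they take at least $m/2$ values, except with probability $2^{-m}$.

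Condition on $G-u$, and let $\xi_w$ indicate the edge $uw$. If $u$ and $v$ have the same multiset of neighbour degrees, then they have equal degrees, so the contribution of a possible edge $uv$ cancels. Comparing their other neighbours of degree $j$ gives

$$\sum_{w\notin N(v),\ d_w=j-1}\xi_w=\sum_{w\in N(v),\ d_w=j}(1-\xi_w),$$

where $w\ne u,v$. Each variable occurs in exactly one of these equations, and the variables from $W$ occur in at least $m/4$ of them. Hence, all equations hold with probability at most $(1-\epsilon)^{m/4}\le n^{-6}$.

By a union bound, except with probability $n^{-3}$, every node of $U$ has at most $m$ heavy neighbours. Then $G[U]$ is $\kappa$-degenerate: in any subgraph, take a non-heavy node if there is one, and any node otherwise.

Condition on such a $G$ and apply Proposition 4.3 to $G[U]$. In any equitable partition of $G$, each node outside $U$ is a cell by itself, so flips can isolate it. Therefore, $(G,x)$ is $(\epsilon^{-1}\log n)^{O(1)}$-decomposable, except with total probability $4n^{-3}\le1/n$. Proposition 4.4 completes the proof. □

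## A.6 Proof of Theorem 4.5: Bounded Degree

Let $\Pi$ be the colour partition of $G$ from Section A.4. Let $B$ be the union of the components of $G^\Pi$ with at least $k$ nodes.

Take any $(H,y)$ that is $k$-indistinguishable from $(G,x)$, and complement the same pairs of colours in it. If $u$ lies in a component $K$ with $|K|<k$, then every node of the same colour lies in an isomorphic component. Indeed, (E) embeds $K$ there and excludes a connected set of $|K|+1$ nodes.

As in Step 5, the unions of the small components are isomorphic. Extend this isomorphism by any colour-preserving bijection on the remaining nodes. It preserves all adjacencies except possibly those inside $B$. Both graphs have maximum degree at most $\Delta$, so

$$\mathrm{err}_k(G,x)\le\Delta|B|.$$

Put $\Gamma=4(1+\Delta)^{13}$. We apply Lemma A.4 with $F=G$, $Z=V(G)$ and $\Lambda=\Delta$. Taking $S=V(G)$ and $t=\log n$ shows that $B=\emptyset$ with probability at least $1-n^{-3}$ when $k>\Gamma\log n$. This proves Claim 1.

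For Claim 2, we may assume that $n\ge k$ and that $k$ is large in terms of $\Delta$. Taking $S=V(G)$ and $t=(n-1)/\Gamma$ shows that $G^\Pi$ is connected with probability at most $2^{-3(k-1)/\Gamma}$.

If $G^\Pi$ is not connected, each of its components contains an end $u$ of an edge of $G$ that leaves the component. This edge lies in a cell pair of density greater than $1/2$. Hence, the cell of $u$ lies in the ball $S_u$ of radius two around $u$ in $G$.

For each node $u$, let $X_u$ be the size of its component if its cell lies in $S_u$, and zero otherwise. Since $|S_u|\le\Delta^2+1$, Lemma A.4 with $S=S_u$ gives $\Pr[X_u\ge j]\le2^{-3(j-1)/\Gamma}$ for $j\ge k$. Therefore,

$$\mathbb E|B|\le n2^{-3(k-1)/\Gamma}+n\sum_{j\ge k}j\,2^{-3(j-1)/\Gamma},$$

which proves Claim 2. □

## A.7 Proof of Theorem 4.6: Lower Bounds

**Claim 1.** We use a parity twist, in the spirit of [6]. Fix $s\ge3$ with $1/s<\delta$. Take $s$ disjoint paths $a_{i,0},\dots,a_{i,\ell+1}$, for $1\le i\le s$.

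For each even permutation $\sigma$ of $\{1,\dots,s\}$, add a path $l_{\sigma,1},\dots,l_{\sigma,s}$ and the edges $l_{\sigma,i}a_{\sigma(i),0}$. Similarly, add paths $r_{\sigma,1},\dots,r_{\sigma,s}$ and edges $r_{\sigma,i}a_{\sigma(i),\ell+1}$. For these last paths, use the even permutations in $G_0$ and the odd permutations in $G_1$. The feature of a node records its letter and its second index.

Both graphs are 2-degenerate, have treewidth at most $2s$, and have $n=s(\ell+2)+s\cdot s!$ nodes. An isomorphism would permute the $s$ long paths. The $l$-nodes force this permutation to be even, and the $r$-nodes force it to be odd. Hence, the graphs are not isomorphic.

Consider a homomorphism from a pattern with fewer than $(s-1)\ell$ nodes. For some $1\le j\le\ell$, its image misses two of the nodes $a_{1,j},\dots,a_{s,j}$. Take the first such $j$, and let $\tau$ exchange the two smallest missed indices. Replace $a_{i,j'}$ by $a_{\tau(i),j'}$ for $j'>j$, and replace $r_{\sigma,i}$ by $r_{\tau\sigma,i}$. The result is a homomorphism to the other graph. This operation preserves features and is its own inverse. Thus the unrooted generalised homomorphism numbers agree.

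In both graphs, the even permutations act by automorphisms, transitively on each feature class. A rooted number is therefore the corresponding unrooted number, with the root restricted to one class, divided by the class size. By induction, every layer outputs the same function of the input feature in both graphs. They are thus $k$-indistinguishable for $k<(s-1)\ell$. This bound exceeds $(1-\delta)n$ for large $\ell$.

**Claim 2.** Use uniform features in $\{0,1\}^d$, and put $q=2^d$. Take $s^q$ stars with $s=\ell^2$ leaves each, and let $k=\lfloor\ell^{1/3}\rfloor=n^{\Omega(1)}$.

Describe a star by the feature of its centre and the vector $z\in\mathbb N^q$ counting the features of its surviving leaves. Let $z_0$ be the mean of $z$, rounded down. Let $T_j$ be the star with centre feature zero and count vector $z_0+j(e_1-e_2)$, where $1\le j\le\ell$. By Stirling's formula, each star becomes a copy of $T_j$ with probability $\Omega(s^{-q/2})$. So all $T_j$ occur with probability $1-o(1)$.

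For large $\ell$, we have $2^\ell>(\ell^{k+1}+1)^{k+1}$. The classical pigeonhole argument for the Prouhet–Tarry–Escott problem then gives disjoint nonempty sets $A,A'\subseteq\{1,\dots,\ell\}$ with

$$\sum_{j\in A}j^i=\sum_{j\in A'}j^i\qquad(0\le i\le k).$$

Remove one copy of $T_j$ for each $j\in A$, and add one for each $j\in A'$. This changes the isomorphism class.

Consider a homomorphism from a pattern with at most $k$ nodes to $T_j$. Once we choose which pattern nodes map to the centre, the others choose leaves independently. Hence, the generalised homomorphism number is a polynomial in $j$ of degree at most $k$. The replacement therefore preserves these numbers for connected patterns, and by multiplicativity for all patterns with at most $k$ nodes.

**Claim 3.** Take disjoint cycles of length $\ell$ with uniform features in $\{0,1\}^d$. Each cycle keeps all its edges and has all features zero with probability at least $2^{-(d+1)\ell}$. With $2^{(d+2)\ell}$ cycles, two such cycles exist with probability $1-o(1)$, and $\ell=\Theta(\log n)$.

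Replace them by one cycle of length $2\ell$ with zero features. A connected pattern with fewer than $\ell$ nodes has the same number of rooted homomorphisms to either kind of cycle as to the infinite path. By induction on the layers, the two graphs are $k$-indistinguishable for $k<\ell$. They are not isomorphic. □
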